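# Inference in Panel SVARs with Individually Weak Proxies and No Common Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxies that are weak in every unit of a panel structural VAR can be pooled if all units share one rotation matrix. We show that cross-sectional dependence can replace this homogeneity. If the shocks of linked units are correlated in a way that preserves the label of the instrumented shock, the polar factors of the residual cross-covariances carry proxy information through the network. For any network of bounded degree and proxies of at least Staiger–Stock strength, the minimax squared error of a unit's impulse response is of the order of its effective resistance in an associated electrical circuit. For the worst network, we determine the rate at every proxy strength. The mean response is estimable at the rate that is optimal under a common rotation, with a valid Student-$t$ interval. For links of fixed strength, this needs only $N/T\to0$ and a diverging pooled concentration parameter.

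## 1 Introduction

A proxy identifies a structural shock through its covariance with the errors of a vector autoregression (Mertens and Ravn, 2013). If the proxy has covariance $\psi$ with the shock and there are $T$ observations, precision is governed by the concentration parameter $T\psi^2$. In the asymptotics of Staiger and Stock (1997), this parameter stays bounded and impulse response functions (IRFs) cannot be estimated consistently. Robust confidence sets exist (Montiel Olea, Stock and Watson, 2021; Jentsch and Lunsford, 2022), but they do not shrink.

A panel of $N$ units offers more data. Mean-group (MG) estimation (Pesaran and Smith, 1995) leaves the units unrestricted, but averaging does not remove their weak-proxy biases. Empting, Öztürk, Maxand and Wagner (2026), henceforth EÖMW, therefore pool the proxy moments. Like Herwartz and Wang (2024), they assume that the impact matrices are $\mathsf B_i=\mathsf B_i^\circ\mathsf Q$, with individual Cholesky factors $\mathsf B_i^\circ$ and one common rotation $\mathsf Q$. They allow for dependence across units and over time, let $N/T\to0$, and document the gains under weak proxies by simulation. Van der Sluis (2026) restricts the impact matrix in another way, through a Kronecker structure.

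A common rotation is a strong restriction in a heterogeneous panel, and it depends on the ordering of the variables. For example, lower-triangular bivariate impact matrices have $\mathsf Q=I$. After the two variables are exchanged, the rotation varies with each unit's error correlation. This raises three questions: *(i)* whether weak proxies can be pooled when the rotations are unrestricted, *(ii)* what precision is then attainable, and *(iii)* whether inference on the mean response remains possible.

**Objective.** We answer these questions by using the cross-sectional dependence that EÖMW treat as a nuisance. Suppose that the shocks of neighbors in a network have correlation at least $\rho$, in the label-preserving sense of Assumption 2.2 below. There are two main results.

- **Individual responses.** Give each link the conductance $T\rho^2$ and connect each unit to the ground with conductance $T\psi^2$. If $T\psi^2$ is bounded away from zero, the minimax squared error of unit $i$'s IRF is of the order of the effective resistance between $i$ and the ground (Theorem 3.1). For the worst connected network and any $\psi$, it is of order
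$$1\wedge\left(\frac1{NT\psi^2}+\frac1{T\psi(\psi+\rho)}\right).$$
Every unit's IRF can thus be estimated consistently although every proxy is weak.

- **The mean response.** It can be estimated at the rate $(NT\psi^2)^{-1/2}$, which cannot be improved even under a common rotation. The estimator is asymptotically normal and has a feasible standard error (Theorem 3.2).

Several ingredients come from elsewhere. Pedroni (2013) models structural shocks that are correlated across units type by type. Independent vector analysis separates Gaussian sources through such correlation when the types have different correlation patterns (Anderson et al., 2014), a condition we do not need. Alignment by polar factors is the Procrustes method of Schönemann (1966), and Singer and Wu (2012) chain it along graphs. Effective resistance is known as the variance of linear estimation from relative measurements (Barooah and Hespanha, 2007) and as a Cramér–Rao bound for rotations (Boumal et al., 2014). Abbe et al. (2018) average products of rotations over random paths.

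Those network results take independent measurements on the edges as given. Here the measurements are estimated from dependent time series, their errors are correlated with each other and with the proxy moments, and no unit has a known orientation.

Section 2 introduces the model, its identification and the estimators. Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

**Notation.** Let $e$ be the first unit vector of $\mathbb R^K$ and $\Pi=I-ee'$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L_r$-norm. Put $\operatorname{dir}(x)=x/\|x\|$. For a singular value decomposition $M=UDV'$, the polar factor is $\operatorname{pol}(M)=UV'$. The constants in $\lesssim$ and $\asymp$ may depend on $K,p,h,\Delta$ and the constants in the assumptions. They never depend on $N,T,\rho,\psi$ or the network.

## 2 Panel vector autoregression

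### 2.1 Model

For $i=1,\dots,N$, the $K\ge2$ variables in $y_{it}$ follow
$$y_{it}=A_{i,1}y_{i,t-1}+\dots+A_{i,p}y_{i,t-p}+u_{it},\qquad u_{it}=\mathsf B_i\epsilon_{it}.\tag{1}$$
We observe $y_{it}$ for $t=1-p,\dots,T$ and a scalar proxy $m_{it}$ for $t=1,\dots,T$.

**Assumption 2.1 (Panel SVAR).** There are constants $C\ge3$ and $\lambda\in(0,1)$ such that:

(i) $y_{it}=\sum_{s\ge0}\Xi_{i,s}u_{i,t-s}$ with $\|\Xi_{i,s}\|\le C\lambda^s$, and $\|\mathsf B_i\|+\|\mathsf B_i^{-1}\|\le C$.

(ii) $\mathbb E\epsilon_{it}=0$, $\mathbb E\epsilon_{it}\epsilon_{it}'=I$, and $\mathbb E\epsilon_{it}\epsilon_{js}'=0$ for all $i,j$ and $t\ne s$.

Fix a horizon $h\ge0$ and let $\Theta_i=\Xi_{i,h}\mathsf B_i$. The targets are the responses to a one-standard-deviation impulse in the first shock, and their mean:
$$\theta_i=\Theta_ie,\qquad \theta=\frac1N\sum_{i=1}^N\theta_i .$$
Write $\mathsf B_i=\mathsf B_i^\circ\mathsf Q_i$ with $\mathsf B_i^\circ=\operatorname{chol}(\mathsf B_i\mathsf B_i')$, and put $q_i=\mathsf Q_ie$. The orthogonal matrices $\mathsf Q_i$ are unrestricted.

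The strengths of links and proxies are described by $\rho,\psi\in(0,1]$. Both may depend on $N$ and $T$.

**Assumption 2.2 (Links).** The units are the vertices of a known connected graph with degrees at most $\Delta$. For each link $\{i,j\}$, the matrix $D_{ij}=\mathbb E\epsilon_{it}\epsilon_{jt}'$ has smallest singular value at least $\rho$, and $O_{ij}=\operatorname{pol}(D_{ij})$ satisfies $O_{ij}e=e$.

The condition $O_{ij}e=e$ is the identifying restriction. It holds in two leading cases.

- The instrumented shocks of the two units are positively correlated, and each is uncorrelated with the other unit's remaining shocks.
- The matrix $D_{ij}$ is symmetric and positive definite. Different shock types may then be correlated across units, provided the correlations are reciprocal.

In the dependent simulation designs SN3 and SN4 of EÖMW, each $D_{ij}$ is a positive multiple of $I$, so both cases apply. The restriction does not involve the ordering of the variables. It neither implies nor follows from a common rotation.

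Define
$$n=\min\{N,\lceil\rho/\psi\rceil\},\qquad \delta^2=\frac1{nT\psi^2}\asymp\frac1{NT\psi^2}+\frac1{T\psi(\psi+\rho)}.\tag{2}$$

**Assumption 2.3 (Proxies).**

(i) $\mathbb Em_{it}=0$, $\mathbb E\epsilon_{is}m_{it}=0$ for $s<t$, and $\mathbb E\epsilon_{it}m_{it}=\psi_ie$ with $\psi_i\ge0$.

(ii) The average of $\psi_i$ over any connected set of at least $n$ units is at least $\psi$.

Part (ii) holds if all $\psi_i\ge\psi$. For $n>1$, it also admits units with irrelevant proxies.

**Assumption 2.4 (Two-way dependence).** The vectors $x_{it}=(\epsilon_{it}',m_{it})'$ are jointly strictly stationary in $t$.

(i) For $r=2,\dots,8$, all coordinates $a_1,\dots,a_r$ and all $(i_1,t_1)$,
$$\sum_{i_2,t_2}\cdots\sum_{i_r,t_r}\bigl|\operatorname{cum}(x_{i_1t_1,a_1},\dots,x_{i_rt_r,a_r})\bigr|\le C.\tag{3}$$

(ii) For every $r\ge2$, the sum in (3) with weights $1+\max_{k,l}|t_k-t_l|$ is bounded by a constant $C_r$.

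Part (i) is the cumulant condition in Assumption 3.1 of EÖMW. Part (ii) is used only for the central limit theorem.

### 2.2 Identification

The whitened errors $\epsilon_{it}^\circ=\mathsf B_i^{\circ-1}u_{it}=\mathsf Q_i\epsilon_{it}$ have the estimable moments
$$\varphi_i=\mathbb E\epsilon^\circ_{it}m_{it}=\psi_iq_i,\qquad \Gamma_{ij}=\mathbb E\epsilon_{it}^\circ\epsilon_{jt}^{\circ\prime}=\mathsf Q_iD_{ij}\mathsf Q_j'.$$
On a link, $\operatorname{pol}(\Gamma_{ij})=\mathsf Q_iO_{ij}\mathsf Q_j'$, and therefore
$$\operatorname{pol}(\Gamma_{ij})\,q_j=q_i.\tag{4}$$
Multiplying $\varphi_j$ by the polar factors along a path from $i$ to $j$ turns it into $\psi_jq_i$. The sum of these vectors over $j$ has direction $q_i$. Hence every $\theta_i=\Xi_{i,h}\mathsf B_i^\circ q_i$ is identified as soon as one proxy in the panel is relevant. Pooling without this alignment recovers only the direction of $\sum_j\psi_jq_j$.

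### 2.3 Estimation

In a sample, each use of (4) adds an error of order $(T\rho^2)^{-1/2}$. Pooling $k$ units along a chain suggests a variance of $k/(T\rho^2)+1/(kT\psi^2)$, which motivates the choice of $n$ in (2). Networks with several routes between units allow further averaging. Let $\mathcal L$ be the graph Laplacian, so that $x'\mathcal Lx=\sum_{\text{links}}(x_j-x_k)^2$.

**Algorithm 1 (Aligned pooling).**

**Step 1.** Estimate each VAR by least squares. Let $\widehat{\mathsf B}_i^\circ$ be the Cholesky factor of $T^{-1}\sum_t\widehat u_{it}\widehat u_{it}'$. Set
$$\widehat\epsilon^\circ_{it}=\widehat{\mathsf B}_i^{\circ-1}\widehat u_{it},\qquad \widehat H_i=\widehat\Xi_{i,h}\widehat{\mathsf B}_i^\circ,\qquad \widehat\varphi_i=T^{-1}\sum_t\widehat\epsilon^\circ_{it}m_{it}.$$

**Step 2.** For each link, compute $\widehat\Gamma_{ij}=T^{-1}\sum_t\widehat\epsilon^\circ_{it}\widehat\epsilon_{jt}^{\circ\prime}$ and $\widehat O_{ij}=\widehat O_{ji}'=\operatorname{pol}(\widehat\Gamma_{ij})$. For a walk $\gamma=(i_0,\dots,i_d)$, put $\widehat G_\gamma=\widehat O_{i_0i_1}\cdots\widehat O_{i_{d-1}i_d}$, with $\widehat G_\gamma=I$ if $d=0$.

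**Step 3.** Choose a rooted spanning tree without using the data. Repeatedly cut off the subtree at a deepest vertex whose subtree has at least $n$ units. Attach any remainder to the last piece. This yields connected clusters $\mathcal C$ with $n\le|\mathcal C|\le1+(\Delta+1)(n-1)$.

**Step 4.** Let $\gamma(i,j)$ be the tree path from $i$ to $j$. For $i\in\mathcal C$, estimate the direction $q_i$, and then the mean response, by
$$\widetilde q_i=\operatorname{dir}\Bigl(\sum_{j\in\mathcal C}\widehat G_{\gamma(i,j)}\widehat\varphi_j\Bigr),\qquad \bar\theta=\frac1N\sum_{i=1}^N\widehat H_i\widetilde q_i.$$

**Step 5.** For the response of a single unit $i$, let $g$ be column $i$ of $(\rho^2\mathcal L+\psi^2I)^{-1}$. Its entries are positive. Start a random path at $i$. At unit $j$, the path stops or moves to a neighbor $k$, with probabilities proportional to $\psi^2g_j$ and $\rho^2(g_j-g_k)_+$, respectively. If it visits more than $n$ units, cut it at a uniformly chosen one of its first $n$ units. Let $\mu_i$ be the law of the resulting path and $j(\gamma)$ its endpoint. Set
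$$\widehat q_i=\operatorname{dir}\Bigl(\sum_\gamma\mu_i(\gamma)\,\widehat G_\gamma\,\widetilde q_{j(\gamma)}\Bigr),\qquad\widehat\theta_i=\widehat H_i\widehat q_i.$$

If a matrix to be inverted in Step 1 is singular, set $\widehat\epsilon^\circ_{it}=0$ and $\widehat H_i=0$. Any unit vector may serve as $\operatorname{dir}(0)$, and any measurable choice of a non-unique polar factor is allowed.

**Remark 2.1.** The algorithm depends on $(\rho,\psi)$ only through $\rho/\psi$. Suppose that the links have fixed strength $\rho_0$ and that $\psi_i\ge a/\sqrt T$ for all $i$. The assumptions then hold with $\rho=\rho_0\wedge a$ and $\psi=\rho/\sqrt T$. One may therefore use the ratio $\sqrt T$ without knowing $a$ or $\rho_0$.

## 3 Inference for panel SVARs

### 3.1 Individual responses

Let $\mathcal P$ be the set of laws satisfying Assumptions 2.1–2.3 and 2.4(i) for a given network and given $N,T,\rho,\psi$. The effective resistance described in the introduction is
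$$R_i=\frac1T\bigl[(\rho^2\mathcal L+\psi^2I)^{-1}\bigr]_{ii}=\max_{x\ne0}\frac{x_i^2}{T\,x'(\rho^2\mathcal L+\psi^2I)x}.\tag{5}$$

**Theorem 3.1 (Minimax rate for individual IRFs).** For every network, every unit $i$ and all $N,T,\rho,\psi$:

(a) $\displaystyle\sup_{\mathcal P}\mathbb E\bigl[1\wedge\|\widehat\theta_i-\theta_i\|^2\bigr]\lesssim R_i+\delta^4$.

(b) If $\rho\le1/(2\Delta)$, every estimator $\check\theta_i$ satisfies $\displaystyle\sup_{\mathcal P}\mathbb E\bigl[1\wedge\|\check\theta_i-\theta_i\|^2\bigr]\gtrsim1\wedge R_i$.

(c) If in addition $T\psi^2\ge c>0$, then
$$\inf_{\check\theta_i}\sup_{\mathcal P}\mathbb E\bigl[1\wedge\|\check\theta_i-\theta_i\|^2\bigr]\asymp1\wedge R_i,$$
with constants that also depend on $c$. The estimator $\widehat\theta_i$ attains this rate.

Thus $1/R_i$ takes the role of the concentration parameter. The lower bound holds even when the data are Gaussian and everything except the rotations is known. The next result drops the condition on $T\psi^2$.

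**Corollary 3.1 (Worst network).** For every connected network and all $N,T,\rho,\psi$, the risk of $\widehat\theta_i$ is $\lesssim1\wedge\delta^2$. On a line or ring with $\rho\le1/(2\Delta)$, the minimax risk is $\asymp1\wedge\delta^2$.

Consistency on all connected networks is therefore possible if and only if $NT\psi^2\to\infty$ and $T\psi(\psi+\rho)\to\infty$. For fixed $\rho$ and $N\le T$, the first condition implies the second. By Theorem 3.2(b), the first is necessary under a common rotation as well.

**Remark 3.1.** For periodic grids, $R_i$ is a sum over the known eigenvalues of $\mathcal L$. For $\psi\le\rho$, this gives the following orders. The last column takes $\rho$ and $T\psi^2$ fixed, a case in which a single time series gives no consistent estimator.

| Network | Order of $R_i$ | Staiger–Stock proxies |
|---|---|---|
| Ring | $\frac1{NT\psi^2}+\frac1{T\rho\psi}$ | $\frac1N+\frac1{\sqrt T}$ |
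| Two-dimensional grid | $\frac1{NT\psi^2}+\frac{\log(1+n)}{T\rho^2}$ | $\frac1N+\frac{\log(1+N\wedge T)}T$ |
| Three-dimensional grid | $\frac1{NT\psi^2}+\frac1{T\rho^2}$ | $\frac1N+\frac1T$ |

**Remark 3.2.** Condition (3) excludes strong common factors, as it does in the theory of EÖMW. A factor that links all units, however, makes long paths unnecessary. Suppose that every pair satisfies the link condition and that (3) holds for each pair separately. Suppose also that $N^{-1}\sum_j\psi_j\ge\psi$ and
$$m_{it}=\psi_ie'\epsilon_{it}+v_{it},\qquad v_{it}\ \text{iid }\mathcal N(0,1),\text{ independent of all shocks}.\tag{6}$$
With $\widehat O_{ii}=I$, the estimator $\widehat H_i\operatorname{dir}(\sum_j\widehat O_{ij}\widehat\varphi_j)$ then has risk $\lesssim(NT\psi^2)^{-1}+(T\rho^2)^{-1}+(T\rho\psi)^{-2}$.

### 3.2 Mean-group response

We obtain standard errors by splitting the time axis, following Ibragimov and Müller (2010). This leaves the links intact. Fix $B\ge2$ and let $T$ be a multiple of $B$. Let $\bar\theta^{(1)},\dots,\bar\theta^{(B)}$ be the estimates from $B$ consecutive windows of equal length, all using the same clusters. For a fixed $a\in\mathbb R^K$, let $\widehat s^2$ be $1/B$ times the sample variance of the values $a'\bar\theta^{(s)}$, computed with divisor $B-1$.

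**Theorem 3.2 (Rate and CLT for the mean IRF).** Consider a sequence of networks and laws in $\mathcal P$ with
$$NT\psi^2\to\infty,\qquad \frac N{T(\rho+\psi)^2}\to0.\tag{7}$$

(a) We have $\bar\theta-\theta=Z+o_p\bigl((NT\psi^2)^{-1/2}\bigr)$. Here $Z$ is the centered linear statistic in (A.9), and $\mathbb E\|Z\|^2\lesssim(NT\psi^2)^{-1}$.

(b) Let $\rho\le1/(2\Delta)$. There is $c>0$ such that every estimator of $\theta$ has error at least $c\{1\wedge(NT\psi^2)^{-1/2}\}$ with probability at least $1/4$, under some law in $\mathcal P$ with a common rotation. This part does not require (7).

(c) If Assumption 2.4(ii) holds and $\liminf NT\psi^2\operatorname{Var}(a'Z)>0$, then
$$\frac{a'(\bar\theta-\theta)}{\operatorname{Var}(a'Z)^{1/2}}\overset d\longrightarrow\mathcal N(0,1),\qquad\frac{a'(\bar\theta-\theta)}{\widehat s}\overset d\longrightarrow t_{B-1}.$$

For fixed $\rho$, the second condition in (7) is $N/T\to0$, however weak the proxies are.

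**Remark 3.3.** The variance condition in (c) is the usual non-degeneracy requirement. To verify it, take (6), symmetric positive definite $D_{ij}$, and $\psi_i\lesssim\psi$. The part of $a'Z$ that involves $v_{it}$ is uncorrelated with the rest and has variance
$$\frac1{N^2T}\sum_{\mathcal C}|\mathcal C|\,\frac{\|\sum_{i\in\mathcal C}\Pi\Theta_i'a\|^2}{(\sum_{i\in\mathcal C}\psi_i)^2}.$$
The condition thus holds if the cluster averages of the responses to the other shocks are bounded away from zero.

**Remark 3.4.** Suppose further that $\Theta_i=\Theta$ and $\psi_i=\psi$ for all $i$. The first-order alignment errors of $\gamma(i,j)$ and $\gamma(j,i)$ then cancel in (A.9), because the derivative of the polar factor at a positive definite matrix takes skew-symmetric values. When the units happen to be identical, estimating the alignments therefore contributes nothing to the limiting variance.

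## 4 Conclusion

Pooling weak proxies does not require a common rotation if the shocks are suitably correlated across units. The precision of an individual response is then set by an effective resistance, and the mean response is estimable at the fully pooled rate.

Four limits of the results should be noted.

- The network and its link restriction are taken as given.
- One shock is instrumented at a time.
- For $T\psi^2\to0$, the two bounds in Theorem 3.1 match on the worst network but need not match on every network.
- The confidence interval requires $NT\psi^2\to\infty$, and its finite-sample coverage has not been studied here.

## Appendix: Detailed proofs

Let $z_{it}=(y_{i,t-1}',\dots,y_{i,t-p}')'$. Let $\zeta_{it}$ stack $\epsilon_{jt}$, $m_{jt}$ and $z_{jt}$ for $j=i$ and all neighbors $j$ of $i$. Define
$$w_{it}=\operatorname{vec}(\zeta_{it}\zeta_{it}'),\qquad \xi_i=T^{-1}\sum_{t=1}^T(w_{it}-\mathbb Ew_{it}).$$
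A *linear statistic* is a sum $\sum_j\Lambda_j\xi_j$ with deterministic linear maps $\Lambda_j$. We call $\|\Lambda_j\|$ its coefficient on unit $j$. We write $Y=O_2(x)$ if $\|Y\|_2\lesssim x$.

Put $b=1/(n\psi)$, so that $\delta^2=nb^2/T$. From $n\psi\le\rho+\psi\le2$ and $n-1<\rho/\psi$, we get
$$b\ge\tfrac12,\qquad T^{-1}\lesssim\delta^2,\qquad \rho^{-1}\le2b\ \text{ if }n>1.\tag{A.1}$$
If $n=1$, the estimators use no links.

It is convenient to change coordinates. Let $\widehat\epsilon_{it}=\mathsf B_i^{-1}\widehat u_{it}$ and $S_{ij}=T^{-1}\sum_t\widehat\epsilon_{it}\widehat\epsilon_{jt}'$. In the nonsingular case, $\widehat{\mathsf B}_i^\circ F_i=\mathsf B_iS_{ii}^{1/2}$ for some orthogonal $F_i$. In the singular case, put $F_i=I$. Replacing $\widehat{\mathsf B}_i^\circ$ by $\widehat{\mathsf B}_i^\circ F_i$ turns
$$(\widehat H_i,\ \widehat\varphi_i,\ \widehat O_{ij},\ \widetilde q_i,\ \widehat q_i)\quad\text{into}\quad(\widehat H_iF_i,\ F_i'\widehat\varphi_i,\ F_i'\widehat O_{ij}F_j,\ F_i'\widetilde q_i,\ F_i'\widehat q_i).$$
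The estimators $\widehat\theta_i$ and $\bar\theta$ are unchanged in every sample. We use these coordinates throughout, so that $\widetilde q_i$ and $\widehat q_i$ estimate $e$. The auxiliary Lemmas A.1–A.3 are proved in Section A.5.

### A.1 Expansion of the cluster estimator

We use the following elementary bound. If $\|X\|\le2$ and $W$ is arbitrary, then
$$\|X-W\|+\|X\|^2\lesssim\bigl(1\wedge\|X-W\|\bigr)+\|W\|^2.\tag{A.2}$$
It follows by distinguishing whether $\|X-W\|\le1$.

**Paths.** For a walk $\gamma=(i_0,\dots,i_d)$, define
$$P_k=O_{i_0i_1}\cdots O_{i_{k-1}i_k},\qquad G_\gamma=P_d,\qquad M_k=P_{k-1}\widehat O_{i_{k-1}i_k}P_k',$$
with $P_0=I$. Each $P_k$ is deterministic, is orthogonal and fixes $e$. Moreover, $\widehat G_\gamma=M_1\cdots M_dG_\gamma$.

By Lemma A.2 and (A.1),
$$M_k=I+W_k+O_2(b^2/T),\qquad W_k=P_{k-1}V_{i_{k-1}i_k}P_k'.$$
Let $\gamma$ be self-avoiding with $d\lesssim n$, and put $W_\gamma=\sum_kW_k$. This linear statistic has coefficient $\lesssim1/\rho$ on each unit that $\gamma$ leaves, and zero on all others. Lemma A.1 gives $\|W_\gamma\|_4\lesssim\delta$. Lemma A.3 and (A.2), applied to $X=M_1\cdots M_d-I$, then give
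$$\widehat G_\gamma e=e+W_\gamma e+O_2(\delta^2),\qquad\|\widehat G_\gamma-G_\gamma\|_4\lesssim\delta.\tag{A.3}$$

**Clusters.** Fix $i\in\mathcal C$ and let $\Psi=\sum_{j\in\mathcal C}\psi_j$. Assumption 2.3 gives $\Psi\ge1/b$. Decompose
$$\frac1\Psi\sum_{j\in\mathcal C}\widehat G_{\gamma(i,j)}\widehat\varphi_j=\sum_{j\in\mathcal C}\frac{\psi_j}\Psi\widehat G_{\gamma(i,j)}e+\frac1\Psi\sum_{j\in\mathcal C}\widehat G_{\gamma(i,j)}(\widehat\varphi_j-\psi_je).\tag{A.4}$$
The first sum is a convex combination, so (A.3) applies to it directly. A termwise bound on the remainder of the second sum would lose a factor $\sqrt n$. We instead write that sum as a single matrix product.

Take a depth-first tour of the cluster's tree, starting at $i$, and define $P_k$ and $M_k$ for this walk. Form an ordered list of $(K+1)\times(K+1)$ matrices as follows. Step $k$ contributes the left matrix below. The first visit to unit $j$, occurring after $k\ge0$ steps, contributes the right one:
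$$\begin{pmatrix}M_k&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}I&P_k(\widehat\varphi_j-\psi_je)/\Psi\\0&1\end{pmatrix}.$$
Retraced links cancel. Hence $M_1\cdots M_kP_k=\widehat G_{\gamma(i,j)}$ and $P_k=G_{\gamma(i,j)}$ at the visit to $j$. The upper right block of the product of the list is therefore the second sum in (A.4).

The list has at most $3|\mathcal C|\lesssim n$ factors. By Lemma A.2 and (A.1), each factor equals the identity, plus a linear function of one $\xi_j$ with norm $\lesssim b$, plus $O_2(b^2/T)$. Each unit occurs at most $\Delta+1$ times. Lemma A.3 now shows that (A.4) equals $e+\ell_i+Y$, where
$$\ell_i=\frac1\Psi\sum_{j\in\mathcal C}\bigl(\psi_jW_{\gamma(i,j)}e+G_{\gamma(i,j)}\eta_j\bigr),\qquad\bigl\|1\wedge\|Y\|\bigr\|_2\lesssim\delta^2.$$
The linear statistic $\ell_i$ has coefficients $\lesssim b$ on $\mathcal C$ and zero elsewhere. Thus $\|\ell_i\|_4\lesssim\delta$.

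For all $x$, we have $\|\operatorname{dir}(e+x)-e-\Pi x\|\lesssim\|x\|^2$. This follows from Taylor's theorem for $\|x\|\le1/2$ and from boundedness otherwise. Consequently,
$$1\wedge\|\widetilde q_i-e-\Pi\ell_i\|\lesssim(1\wedge\|Y\|)+\|\ell_i\|^2.$$
Together with (A.2), this proves
$$\widetilde q_i=e+\Pi\ell_i+O_2(\delta^2),\qquad\|\widetilde q_i-e\|_4\lesssim\delta.\tag{A.5}$$

### A.2 Proof of Theorem 3.1

Inserting a constant vector and the $i$th unit vector into (5) gives
$$R_i\ge\frac1{NT\psi^2},\qquad R_i\ge\frac1{T(\psi^2+\Delta\rho^2)}\gtrsim\frac1T.\tag{A.6}$$

**(a)** We first bound the energy of $\mu_i$, using the standard representation of a current by a random path (Lyons and Peres, 2016, ch. 3). Put $c_j=\psi^2g_j$, and $c_{jk}=\rho^2(g_j-g_k)_+$ for neighbors $j,k$. The equation defining $g$ reads
$$c_j+\sum_kc_{jk}=\mathbb 1\{j=i\}+\sum_kc_{kj}.$$
The value of $g$ strictly decreases along the uncut path, so the path is self-avoiding. By induction in decreasing order of $g_j$, it visits $j$ with probability $c_j+\sum_kc_{jk}$. It therefore stops at $j$ with probability $c_j$ and leaves $j$ with probability $f_j=\sum_kc_{jk}$. Also,
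$$\sum_{j,k}\frac{c_{jk}^2}{\rho^2}+\sum_j\frac{c_j^2}{\psi^2}=g'(\rho^2\mathcal L+\psi^2I)g=g_i=TR_i.$$

Let $\pi_j$ be the probability that the cut path ends at $j$. If $n=N$, nothing is cut and $\pi_j=c_j$. Otherwise $n\psi\ge\rho$ and $\pi_j\le c_j+f_j/n$. In both cases, the degree bound yields
$$\sum_j\frac{f_j^2}{\rho^2}+\sum_j\frac{\pi_j^2}{\psi^2}\lesssim TR_i.\tag{A.7}$$

Every path in the support of $\mu_i$ has at most $n-1$ steps. For such a path with endpoint $j$, (A.3), (A.5) and Hölder's inequality give
$$\begin{aligned}\widehat G_\gamma\widetilde q_j&=\widehat G_\gamma e+G_\gamma(\widetilde q_j-e)+(\widehat G_\gamma-G_\gamma)(\widetilde q_j-e)\\&=e+W_\gamma e+G_\gamma\Pi\ell_j+O_2(\delta^2).\end{aligned}$$
Average over $\mu_i$. The remainder stays $O_2(\delta^2)$. The averaged linear term has coefficient $\lesssim f_j/\rho+b\,\pi(\mathcal C)$ on a unit $j\in\mathcal C$, where $\pi(\mathcal C)=\sum_{k\in\mathcal C}\pi_k$. By the Cauchy–Schwarz inequality,
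$$\sum_{\mathcal C}|\mathcal C|\,b^2\pi(\mathcal C)^2\lesssim n^2b^2\sum_j\pi_j^2=\sum_j\pi_j^2/\psi^2.$$
By Lemma A.1 and (A.7), the linear term thus has second moment $\lesssim R_i$. Since $\|\operatorname{dir}(x)-e\|\le2\|x-e\|$, we obtain $\mathbb E\|\widehat q_i-e\|^2\lesssim R_i+\delta^4$.

Finally,
$$1\wedge\|\widehat\theta_i-\theta_i\|^2\lesssim\|\xi_i\|^2+\|\widehat q_i-e\|^2.$$
This follows from Lemma A.2 if $\|\xi_i\|\le c_0$, and it is trivial otherwise. As $\mathbb E\|\xi_i\|^2\lesssim1/T\lesssim R_i$, part (a) is proved.

**(b)** Let $\Omega$ be the $N\times N$ matrix with ones on the diagonal, $\rho$ on the links and zeros elsewhere. Since $\Delta\rho\le1/2$, it is positive definite and $\|\Omega^{-1}-I\|\le2\Delta\rho$.

For $\vartheta\in\mathbb R^N$, define a law $\mathbb P_\vartheta$ as follows.

- The stacked shocks are iid $\mathcal N(0,\Omega\otimes I_K)$ over time.
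- The proxies follow (6) with $\psi_i=\psi$.
- The dynamics are $y_{it}=\lambda y_{i,t-1}+u_{it}$.
- The matrix $\mathsf B_i$ rotates the first two coordinates by the angle $\vartheta_i$.

All these laws belong to $\mathcal P$, and $\theta_i=\lambda^h(\cos\vartheta_i,\sin\vartheta_i,0,\dots,0)'$.

The stacked errors have covariance $\Sigma_\vartheta$ with blocks $\Omega_{jk}\mathsf B_j\mathsf B_k'$. Its determinant does not depend on $\vartheta$. The Kullback–Leibler divergence of $\mathcal N(0,\Sigma_\vartheta)$ from $\mathcal N(0,\Sigma_0)$ is therefore
$$\tfrac12\{\operatorname{tr}(\Sigma_0^{-1}\Sigma_\vartheta)-NK\}=-\sum_{j,k}(\Omega^{-1})_{jk}\Omega_{jk}\{1-\cos(\vartheta_j-\vartheta_k)\}\le2\Delta\rho^2\,\vartheta'\mathcal L\vartheta.$$
The observations on $y$ are equivalent to $(y_{1-p},u_{2-p},\dots,u_T)$. These are $T+p$ independent Gaussian vectors with covariances proportional to $\Sigma_\vartheta$. Given them, the proxies are independent $\mathcal N(\psi e'\mathsf B_j'u_{jt},1)$, and each adds at most $\psi^2\vartheta_j^2/2$ to the divergence. Hence, for the observed data,
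$$\operatorname{KL}(\mathbb P_\vartheta,\mathbb P_0)\lesssim T\,\vartheta'(\rho^2\mathcal L+\psi^2I)\vartheta.\tag{A.8}$$

Take $\vartheta=\tau g/g_i$. Then $\vartheta_i=\tau$, and the right side of (A.8) equals $\tau^2/R_i$. Choose $\tau^2$ as a small constant times $1\wedge R_i$, so that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $\theta_i$ are $2\lambda^h\sin(\tau/2)$ apart. Under one of the two laws, any estimator errs by at least half this distance with probability at least $1/4$. This proves (b).

**(c)** By (2) and (A.6),
$$\delta^4\lesssim\frac1{(NT\psi^2)^2}+\frac1{T\psi^2}\cdot\frac1{T(\psi+\rho)^2}\lesssim\frac{R_i}{T\psi^2}.$$
The claim follows from (a), (b) and the fact that the loss is at most one. $\square$

### A.3 Proofs of Corollary 3.1 and Remark 3.2

**Corollary 3.1.** Let $x\in\mathbb R^N$ and $i\in\mathcal C$. Join $i$ within its cluster to the unit at which $|x_j|$ is smallest. The Cauchy–Schwarz inequality and (A.1) give
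$$x_i^2\lesssim n^{-1}\|x\|^2+(n-1)\,x'\mathcal Lx\lesssim\frac{x'(\rho^2\mathcal L+\psi^2I)x}{n\psi^2}.$$
Thus $R_i\lesssim\delta^2$, and Theorem 3.1(a) gives the upper bound.

On a line or ring, put $k=\lceil\rho/\psi\rceil$ and $x_j=(1-\operatorname{dist}(i,j)/k)_+$. Then
$$x'(\rho^2\mathcal L+\psi^2I)x\le2\rho^2/k+2k\psi^2\le4k\psi^2.$$
With (5) and (A.6), this shows $R_i\ge\delta^2/4$. Theorem 3.1(b) gives the lower bound. $\square$

**Remark 3.2.** Let $\Psi=\sum_j\psi_j\ge N\psi$ and $O_{ii}=I$. We have
$$\sum_j\widehat O_{ij}\widehat\varphi_j-\Psi e=\sum_j\psi_j(\widehat O_{ij}-O_{ij})e+\sum_j(\widehat O_{ij}-O_{ij})(\widehat\varphi_j-\psi_je)+\sum_jO_{ij}(\widehat\varphi_j-\psi_je).$$
Apply Lemmas A.1 and A.2 to each pair of units. The first sum is $O_2(\Psi/(\rho\sqrt T))$, and the second is $O_2(N/(\rho T))$.

Under (6), $\eta_j=T^{-1}\sum_t\epsilon_{jt}v_{jt}+O_2(\psi_j/\sqrt T)$, and the leading terms are uncorrelated across $j$. The third sum is therefore $O_2(\sqrt{N/T}+\Psi/\sqrt T+N/T)$. Divide by $\Psi$ and conclude as in the proof of Theorem 3.1(a). $\square$

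### A.4 Proof of Theorem 3.2

**(a)** By Lemma A.1 and Markov's inequality, the event $\{\max_i\|\xi_i\|\le c_0\}$ has probability $1-O(N/T^2)\to1$. On this event, use Lemma A.2 and (A.5) in
$$\widehat H_i\widetilde q_i-\theta_i=\Theta_i(\widetilde q_i-e)+(\widehat H_i-\Theta_i)e+(\widehat H_i-\Theta_i)(\widetilde q_i-e).$$
The right side equals $\Theta_i\Pi\ell_i+\nu_ie$ plus a remainder. The expected norm of the remainder on the event is $\lesssim\delta^2+T^{-1}+\delta T^{-1/2}\lesssim\delta^2$. Hence $\bar\theta-\theta=Z+O_p(\delta^2)$, where
$$Z=\frac1N\sum_{i=1}^N\bigl(\Theta_i\Pi\ell_i+\nu_ie\bigr).\tag{A.9}$$
Every coefficient of $Z$ is $\lesssim(nb+1)/N\lesssim1/(N\psi)$. Lemma A.1 thus gives $\mathbb E\|Z\|^2\lesssim1/(NT\psi^2)$. Moreover, (2) and (7) imply
$$\sqrt{NT\psi^2}\,\delta^2\lesssim\frac1{\sqrt{NT\psi^2}}+\frac{\sqrt{N/T}}{\rho+\psi}\to0.$$

**(b)** Use (A.8) with $\vartheta=(\tau,\dots,\tau)'$. Both laws have a common rotation, and their divergence is $\lesssim NT\psi^2\tau^2$. The two-point argument of Section A.2 applies with $\tau^2$ a small constant times $1\wedge(NT\psi^2)^{-1}$.

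**(c)** We can write $a'Z=(N\psi)^{-1}\sum_j\beta_j'\xi_j$ with bounded deterministic vectors $\beta_j$. These depend only on the population parameters and the clusters. The expansion in (a) therefore holds in each window with the same $\beta_j$. Define
$$Z_s=(NT/B)^{-1/2}\sum_j\ \sum_{t\in\text{window }s}\beta_j'(w_{jt}-\mathbb Ew_{jt}).$$
Then
$$\psi\sqrt{NT/B}\;a'(\bar\theta^{(s)}-\theta)=Z_s+o_p(1),\qquad\psi\sqrt{NT/B}\;a'Z=B^{-1}\sum_sZ_s.$$

By stationarity, the $Z_s$ have a common variance, and it is bounded. For two different windows, at most $|l|$ pairs of dates have difference $l$. The weighted bound in Lemma A.1(i) therefore gives $\operatorname{Cov}(Z_s,Z_{s'})=O(1/T)$ for $s\ne s'$. By the variance condition, the common variance is then bounded away from zero for large $T$.

Joint cumulants of the $Z_s$ of order $r\ge3$ are $O((NT)^{1-r/2})$, again by Lemma A.1(i). By the method of moments, the standardized vector $(Z_1,\dots,Z_B)$ converges to $\mathcal N(0,I_B)$. Both limits follow from the continuous mapping theorem. $\square$

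### A.5 Auxiliary results

**Lemma A.1 (Sample moments).**

(i) The field $w_{it}$ satisfies (3) for $r=2,3,4$, with a new constant. Under Assumption 2.4(ii), it satisfies the weighted version for every $r\ge2$.

(ii) For deterministic linear maps, $\|\sum_j\Lambda_j\xi_j\|_4^2\lesssim T^{-1}\sum_j\|\Lambda_j\|^2$.

(iii) For a set $\mathcal S$ of units and deterministic bilinear maps of norm at most one, $\|\sum_{j,k\in\mathcal S}\Lambda_{jk}(\xi_j,\xi_k)\|_2\lesssim|\mathcal S|/T$.

*Proof.* The field $\zeta$ is a linear filter of $x$. By stability and the degree bound, the filter has bounded absolute row and column sums, also after weighting by one plus the time lag. By multilinearity, $\zeta$ inherits the cumulant bounds of $x$.

A joint cumulant of $r$ coordinates of $w$ is a finite sum of products of cumulants of $\zeta$. The sum runs over those partitions of the $2r$ factors whose blocks connect all $r$ pairs (Brillinger, 1981, Theorem 2.3.2). Fix such a partition. Order its blocks so that the first meets pair 1 and each later block meets a pair already reached. Now sum over the unit and time indices of the pairs in reverse order. Each block has at least one index held fixed, so it contributes a bounded factor. For the weighted version, one plus the total time span is at most the product, over the blocks, of one plus their spans. This proves (i).

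For (ii) and (iii), it suffices to treat scalar coordinates $\chi_j$ of $\sqrt T\xi_j$. By (i), their cumulants of orders two and four are absolutely summable with one index fixed. Use $|a_{j_1}\cdots a_{j_r}|\le r^{-1}\sum_k|a_{j_k}|^r$. It follows that $\sum_ja_j\chi_j$ has variance $\lesssim\sum_ja_j^2$ and fourth cumulant of modulus $\lesssim\sum_ja_j^4$. This gives (ii).

Expanding fourth moments into cumulants gives $\sum_{j,k,l,m\in\mathcal S}|\mathbb E\chi_j\chi_k\chi_l\chi_m|\lesssim|\mathcal S|^2$. This gives (iii). $\square$

**Lemma A.2 (Local expansions).** There are deterministic linear functions $\eta_i,\nu_i,V_{ij}$ of $\xi_i$, with norms $\lesssim1$, $\lesssim1$ and $\lesssim1/\rho$, respectively, such that in every sample and for every link,
$$\|\widehat\varphi_i-\psi_ie-\eta_i\|\lesssim\|\xi_i\|^2,\qquad\|\widehat O_{ij}-O_{ij}-V_{ij}\|\lesssim\|\xi_i\|^2/\rho^2.$$
Also, $\|\widehat\varphi_i-\psi_ie\|\lesssim\|\xi_i\|$ and $\|\widehat O_{ij}-O_{ij}\|\lesssim\|\xi_i\|/\rho$. For a constant $c_0>0$, we have $\|\widehat H_i-\Theta_i-\nu_i\|\lesssim\|\xi_i\|^2$ whenever $\|\xi_i\|\le c_0$.

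*Proof.* Under Assumption 2.1, the VAR coefficients are bounded and the spectral density of $y_{it}$ is bounded below. Hence the eigenvalues of $\mathbb Ez_{it}z_{it}'$ are bounded away from zero.

Suppose first that $\|\xi_i\|\le c_0$ with $c_0$ small. The least squares coefficient errors of unit $i$ and its neighbors are then $O(\|\xi_i\|)$. Since $\mathbb Ez_{jt}\epsilon_{kt}'=0$ and $\mathbb Ez_{it}m_{it}=0$, replacing $\widehat\epsilon$ by $\epsilon$ changes $S_{ii}$, $S_{jj}$, $S_{ij}$ and $T^{-1}\sum_t\widehat\epsilon_{it}m_{it}$ by $O(\|\xi_i\|^2)$. Now apply Taylor's theorem to
$$\widehat H_i=\widehat\Xi_{i,h}\mathsf B_iS_{ii}^{1/2},\qquad\widehat\varphi_i=S_{ii}^{-1/2}\,T^{-1}\sum_t\widehat\epsilon_{it}m_{it},\qquad\widehat\Gamma_{ij}=S_{ii}^{-1/2}S_{ij}S_{jj}^{-1/2}.$$
Each equals its population value $\Theta_i$, $\psi_ie$ or $D_{ij}$, plus a bounded linear function of $\xi_i$, plus $O(\|\xi_i\|^2)$. In particular,
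$$\eta_i=\frac1T\sum_t\Bigl\{\epsilon_{it}m_{it}-\psi_ie-\frac{\psi_i}2(\epsilon_{it}\epsilon_{it}'-I)e\Bigr\}.$$

If $\|\xi_i\|>c_0$, the first- and second-order bounds for $\widehat\varphi_i$ and $\widehat\Gamma_{ij}$ remain valid. This is because $\|\widehat\Gamma_{ij}\|\le1$ and $\|\widehat\varphi_i\|^2\le T^{-1}\sum_tm_{it}^2\lesssim1+\|\xi_i\|$.

It remains to expand the polar factor at a matrix $D$ with smallest singular value at least $\rho$. Let $\mathcal H(D)=\left(\begin{smallmatrix}0&D\\D'&0\end{smallmatrix}\right)$. The matrix sign of $\mathcal H(D)$ is $\mathcal H(\operatorname{pol}D)$ (Higham, 2008, ch. 8), so
$$\mathcal H(\operatorname{pol}D)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(\mathcal H(D)+\mathrm is)^{-1}ds.$$
If $\|E\|\le\rho/2$, the resolvents at $D$ and $D+E$ have norms $\lesssim(\rho^2+s^2)^{-1/2}$. Applying the resolvent identity twice and integrating gives
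$$\operatorname{pol}(D+E)=\operatorname{pol}(D)+L_D(E)+O(\|E\|^2/\rho^2),$$
where $L_D$ is linear with norm at most $1/\rho$. For $\|E\|>\rho/2$, the same bound holds because polar factors have norm one. In both cases, $\|\operatorname{pol}(D+E)-\operatorname{pol}(D)\|\lesssim\|E\|/\rho$. Take $E=\widehat\Gamma_{ij}-D_{ij}$, and let $V_{ij}$ be $L_{D_{ij}}$ applied to the linear part of $E$. $\square$

The last lemma controls long products of dependent matrices. Its proof is a discrete rough-path argument in the spirit of Davie (2008).

**Lemma A.3 (Long products).** Let $M_k=I+W_k+Y_k$, $k=1,\dots,d$, be square matrices of fixed size. Suppose that $W_k$ is a deterministic linear function of $\xi_{i_k}$ with norm $\lesssim b$, that $Y_k=O_2(b^2/T)$, and that no unit occurs more than $\Delta+1$ times among the $i_k$. Then
$$1\wedge\Bigl\|M_1\cdots M_d-I-\sum_kW_k\Bigr\|=O_2(db^2/T).$$

*Proof.* Append identity matrices so that $d=2^m$. For an interval $J$ of indices, let $M_J$ be the ordered product, and put
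$$W_J=\sum_{k\in J}W_k,\qquad U_J=\sum_{\substack{k<l\\k,l\in J}}W_kW_l+\sum_{k\in J}Y_k,\qquad E_J=M_J-I-W_J-U_J.$$
Let $a_J=\max\{\|W_J\|,\|U_J\|^{1/2}\}$. Lemma A.1 gives $\|a_J\|_4^2\lesssim|J|b^2/T$.

At level $l=0,\dots,m$, split the indices into $2^l$ intervals of equal length. Summing over these intervals, define
$$\alpha_l=\Bigl(\sum_Ja_J^3\Bigr)^{1/3},\qquad\sigma_l=\sum_J\|E_J\|.$$
Minkowski's inequality in $L_{4/3}$ gives $\|\alpha_l\|_4\lesssim2^{-l/6}(db^2/T)^{1/2}$. Hence $\alpha=\max_l2^{l/12}\alpha_l$ satisfies $\|\alpha\|_4^2\lesssim db^2/T$.

We claim that $\sigma_l\le16(2^{-l/12}\alpha)^3$ for all $l$ whenever $\alpha\le1/40$. This holds at level $m$, where $\sigma_m=0$. If $J$ has halves $J_1$ and $J_2$, then $U_J=U_{J_1}+U_{J_2}+W_{J_1}W_{J_2}$, and so
$$E_J=E_{J_1}+E_{J_2}+(M_{J_1}-I)(M_{J_2}-I)-W_{J_1}W_{J_2}.$$
Expand the product and sum over the intervals at level $l-1$. Since all $a_J\le1$, we obtain
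$$\sigma_{l-1}\le\sigma_l+2\alpha_l^3+2\alpha_l\sigma_l+\sigma_l^2.$$
Put $x=2^{-l/12}\alpha\le1/40$. If the claim holds at level $l$, then
$$\sigma_{l-1}\le(18+32x+256x^3)x^3\le19x^3\le16\cdot2^{1/4}x^3,$$
which is the claim at level $l-1$.

For the full interval $J$, it follows that $\|M_J-I-W_J\|\le\alpha^2+16\alpha^3\le2\alpha^2$ when $\alpha\le1/40$. Otherwise $1\le1600\alpha^2$. The truncated remainder is thus always at most $1600\alpha^2$, which is $O_2(db^2/T)$. $\square$
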